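# LoRA Learning-Rate Transfer beyond a Fixed Training Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

When both initial LoRA factors are multiplied by an amplitude $a$, a matching change of the learning rate is known to preserve the final-loss curve up to $O(a^{-2})$. That guarantee fixes the number of steps $T$, has a constant exponential in $T$, and needs the optimizer's denominators to stay away from zero. We prove transfer with constants independent of $T$. For Adam on nonconvex minibatch losses, the rate $a^{-2}$ holds at all horizons simultaneously, for normalized learning rates of order $1/T$. For Adam and LoRA-Muon with small gradient noise and a convexity condition on the initial tangent space, we remove all conditions on the denominators and allow any cumulative normalized learning rate $S=o(a)$. The resulting error term $S^2/a^2$ is attained, and transfer can fail when $S$ is of order $a$. When the loss is curved in every tangent direction, the range extends to $S=o(a^2)$ for Adam. Full-batch LoRA-Muon then has error $O(T^{-1/2}+a^{-2})$ with no restriction on $S$. These bounds also transfer learning rates between horizons and schedules.

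## 1 Introduction

LoRA (Hu et al., 2022) adapts a pretrained weight through a product of two thin matrices, and the initial size of these matrices affects which learning rate works best (Zhang et al., 2025). Anonymous (2026, Theorem 3) made this dependence precise. Multiply both factors by $a$ and use the learning rate $\zeta a^{-(1+p)}$, where $p=0$ for Adam and $p=-1$ for LoRA-Muon. If $T$ is fixed and the normalized update maps are Lipschitz near their limiting trajectory, the final loss is within $O_T(a^{-2}+\tau_a)$ of a limiting curve, uniformly for $\zeta\in[0,Z]$. Here $\tau_a\to0$ accounts for terms such as Adam's stabilizer. The proof loses one Lipschitz factor per step, and for these optimizers the factor blows up as the gradients vanish. Existing growing-horizon transfer results across width treat gradient descent or SGD on linear models (Wen et al., 2026; Sakai & Imaizumi, 2026).

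We show that amplitude transfer is controlled by the sum $S$ of the normalized learning rates, however many steps are taken. Our contributions are:

- **Nonconvex losses.** For minibatch Adam at bounded $S$, we keep the earlier rate and limiting curve and remove $T$ from the constant (Theorem 1).
- **Degenerate denominators.** Under tangent-space convexity, we prove transfer for Adam and LoRA-Muon with no regularity assumption on the update map, for $S=o(a)$, $S=o(a^2)$ or all $S$ (Theorem 2). The first range is optimal (Theorem 3).
- **Transfer across horizons.** A rate tuned on one run remains nearly optimal for a longer run with another amplitude and schedule, after an explicit rescaling (Corollary 1).

## 2 Preliminaries: Normalized Optimizers on the Amplitude Family

### 2.1 Displacement Coordinates

Fix a scale $s>0$ and reference factors $(\bar B,\bar A)$ of inner dimension $r$ in each of finitely many layers. Matrix formulas apply layerwise, and $|\cdot|$ is the Euclidean norm over all entries. The run of amplitude $a\ge1$ starts from $(a\bar B,a\bar A)$, with its initial product subtracted from the frozen weight. Losses are functions of the displacement $W$ from the pretrained weights.

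We use the coordinates of Anonymous (2026, Lemma B.6). Put $h=a^{-2}$ and write the factors at step $k$ as $a(\tilde B_k,\tilde A_k)$, where $(\tilde B_k,\tilde A_k)=(\bar B,\bar A)+h\theta_k$. Then

$$W_k=J\theta_k+hQ(\theta_k),\qquad J\theta=s(\theta_B\bar A+\bar B\theta_A),\qquad Q(\theta)=s\theta_B\theta_A. \tag{1}$$

Let $J_k=J+hDQ(\theta_k)$. For the minibatch loss $\mathcal L_k$, the factor gradient is $ag_k$, with $g_k=J_k^\top\nabla\mathcal L_k(W_k)$. With learning rates $a^{-(1+p)}\gamma_k$, both optimizers take the form

$$\theta_{k+1}=\theta_k-\gamma_kd_k,\qquad\theta_0=0. \tag{2}$$

Set $t_k=\sum_{j<k}\gamma_j$. We call $S=t_T$ the *cumulative rate*. The final evaluation loss is $\mathcal L_{a,T}=\mathcal L_{\rm ev}(W_T)$. There is no weight decay or clipping.

### 2.2 Adam and LoRA-Muon

Write the bias-corrected moving average as

$$\mathsf E_k^\beta u=\sum_{j\le k}\frac{(1-\beta)\beta^{k-j}}{1-\beta^{k+1}}\,u_j,$$

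and let $m_k=\mathsf E^{\beta_1}_kg$. For Adam (Kingma & Ba, 2015), we assume $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. In each coordinate, with $0/0=0$,

$$d_k=\frac{m_k}{\|g\|_k+\epsilon},\qquad\|u\|_k=(\mathsf E_k^{\beta_2}u^2)^{1/2},\qquad\epsilon=\epsilon_{\rm adam}/a. \tag{3}$$

For LoRA-Muon (Cesista et al., 2026), the reference factors have rank $r$, $\beta_1\in[0,1)$, and we set $\epsilon=0$. With $C_A=(\tilde A_k\tilde A_k^\top)^{-1/2}$ and $C_B=(\tilde B_k^\top\tilde B_k)^{-1/2}$,

$$d_{B,k}=\tfrac12\operatorname{msign}(m_{B,k}C_A)C_A,\qquad d_{A,k}=\tfrac12C_B\operatorname{msign}(C_Bm_{A,k}). \tag{4}$$

Here $\operatorname{msign}$ replaces every positive singular value by one. It is a subgradient of the nuclear norm, so

$$d_k\in\partial N_k(m_k),\qquad N_k(y)=\tfrac12\sum_{\rm layers}\big(\|y_BC_A\|_*+\|C_By_A\|_*\big). \tag{5}$$

The *optimizer norm* $N$ is $N_0$ for LoRA-Muon and the entrywise $\ell_1$ norm for Adam. Setting $h=\epsilon=0$ gives the *linearized run*. Its final loss $\Phi_T$ is the limiting curve of Anonymous (2026).

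**Lemma 1** (Adam's Response). *Fix a coordinate and let $D=(1-\beta_2)^{-1/2}$.*

1. *$|d_k|\le D$.*
2. *For every sequence $g'$, $\ \big|d_k\|g'\|_k-\mathsf E_k^{\beta_1}g'\big|\le D(2\|g-g'\|_k+\epsilon)$.*
3. *If $|g_j|\le G$ for all $j$ and $0<\epsilon\le1$, there are numbers $P_k$ with $|d_k|\le1+P_{k+1}-P_k$ and $|P_k|\le C(1+\log(1/\epsilon))$, where $C$ depends on $G,\beta_1,\beta_2$. If $\beta_1=\beta_2$, then $P_k=0$ works for every $\epsilon\ge0$.*

Part 3 is a telescoping form of the average-update bound of Xie & Li (2024). All proofs are in Appendix B.

## 3 Transfer for Nonconvex Minibatch Losses

Call coordinate $i$ *active* if the $i$th column of $J$ is nonzero. Let $\varphi_k(\theta)=J^\top\nabla\mathcal L_k(J\theta)$.

**Theorem 1** (Horizon-Uniform Amplitude Transfer). *Train with Adam and fix $Z>0$. Let the losses $\mathcal L_k$ be i.i.d., with deterministic bounds on $|\nabla\mathcal L_k(0)|$ and on the Lipschitz constant of $\nabla\mathcal L_k$. Let $\mathcal L_{\rm ev}$ be locally Lipschitz. Suppose that*

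$$\Pr\big(\varphi_{k,i}(\theta)=0\big)<\sqrt{\beta_2}\qquad\text{for all active }i\text{ and all }\|\theta\|_\infty\le DZ.$$

*Almost surely on the event that the first gradient has no zero active coordinate, there is a finite random constant $C$ such that*

$$|\mathcal L_{a,T}-\Phi_T|\le C(a^{-2}+\epsilon) \tag{6}$$

*simultaneously for all $T\ge1$, $a\ge1$, $\epsilon\ge0$ and $\gamma_0,\dots,\gamma_{T-1}\in[0,Z/T]$.*

At any fixed $T$, enlarging $Z$ recovers the earlier estimate on an arbitrary bounded search interval. For $\beta_2=0.999$, the noise condition holds if each active coordinate is nonzero on at least $0.06\%$ of minibatches at each such $\theta$. Vanilla LoRA, with $\bar B=0$, is included because inactive coordinates are unrestricted.

The proof charges step $k$ an amplification of $1+C\gamma_k/\nu_k$, where $\nu_k$ is the smallest active denominator. Small denominators may occur, but one stationary sequence controls their frequency for all schedules at once.

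## 4 Transfer with Degenerate Denominators

Theorem 1 keeps $S$ bounded and relies on sampling noise. Near a full-batch minimizer, the directions (3) and (4) have no uniform Lipschitz bound. This section replaces continuity of the update by monotonicity.

### 4.1 The Loss Class and Its Limiting Curve

We use four assumptions.

- **(A1)** There is $\mathcal L\in C^3$ with Lipschitz gradient such that $|\nabla\mathcal L_k-\nabla\mathcal L|\le\sigma$ everywhere. Full-batch training has $\sigma=0$.
- **(A2)** $\mathcal L(J\theta)=f(M\theta)$ for a linear map $M$ onto $\mathbb R^m$, where $\nabla^2f\succ0$ everywhere and $f$ has a minimizer $x^*$. Either $f$ is strongly convex, or the number $Z$ in (A4) is below a constant depending on the problem, the optimizer and $\lambda$.
- **(A3)** $\mathcal L_{\rm ev}(J\theta)=f_{\rm ev}(M\theta)$ with $f_{\rm ev}$ locally Lipschitz. For each $R$, we have $|\mathcal L_{\rm ev}(J\theta+E)-\mathcal L_{\rm ev}(J\theta)|\le C_R|E|$ whenever $|M\theta|\le R$ and $|E|\le1$.
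- **(A4)** $\gamma_k=\zeta\omega_k$ with $\zeta\in[0,Z]$, where $\omega_k\ge0$, $\max_k\omega_k=1$, $\omega_T=0$ and $|\omega_{k+1}-\omega_k|\le\lambda/T$.

No convexity is required away from $\operatorname{im}J$. The class contains least squares with any design, and softmax cross-entropy on frozen features when its restriction to $\operatorname{im}J$ attains a minimum. In both cases $\mathcal L_{\rm ev}=\mathcal L$ satisfies (A3). Assumption (A4) allows linear and cosine decay with proportional warmup.

Call the problem *definite* if all reference factors have rank $r$ and $\ker M=\ker J$. The loss is then curved in every tangent direction, and any locally Lipschitz evaluation loss satisfies (A3).

The limiting curve comes from normalized steepest descent:

$$\dot x\in-M\,\partial N\big(M^\top\nabla f(x)\big),\qquad x(0)=0,\qquad\Phi(S):=f_{\rm ev}(x(S)). \tag{7}$$

Appendix B.3 shows that (7) has exactly one solution, which equals $x^*$ from some finite time $S_*$ onward. The curve $\Phi$ does not involve the amplitude, horizon, schedule or momentum parameters.

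### 4.2 Three Ranges of the Cumulative Rate

Put $\kappa=1$ for LoRA-Muon and for Adam with $\beta_1=\beta_2$. For Adam with $\beta_1<\beta_2$, take $\epsilon>0$ and put $\kappa=1+\log(1/\epsilon)$.

**Theorem 2** (Amplitude Transfer without Nondegeneracy). *Assume (A1)–(A4), and consider one of the following cases.*

| Case | Optimizer | Problem | $b$ | Range of transfer |
|---|---|---|---|---|
| (a) | Adam or LoRA-Muon | any | $S^2/a^2$ | $S=o(a)$ |
| (b) | Adam | definite | $S/a^2$ | $S=o(a^2)$ |
| (c) | LoRA-Muon | definite | $0$ | all $S$ |

*There are $c,C>0$, independent of $a,T,\zeta,\omega,\epsilon,\sigma$, with the following property. If $\sigma+\epsilon+a^{-2}+b\le c$, the run is well defined and*

$$|\mathcal L_{a,T}-\Phi(S)|\le C\Big(\sqrt{\kappa/T+\sigma+\epsilon+a^{-2}}+b\Big). \tag{8}$$

*In case (c), moreover,*

$$|\mathcal L_{a,T}-\Phi(S)|\le C\Big(\sqrt{1/T+\sigma}+a^{-2}\Big). \tag{9}$$

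Gradient coordinates may vanish, and momentum matrices may lose rank. Case (c) holds on the whole interval $\zeta\in[0,Z]$, even when $T$ is arbitrarily large compared with $a$. Its proof does not require the factors to stay near their initial values. Instead it chooses a new factorization of the product at every step, and shows that momentum forgets the past faster than this choice can distort it.

### 4.3 Sharpness

**Theorem 3** (Failure at Cumulative Rate of Order $a$). *Use LoRA-Muon, or Adam with $0\le\epsilon\le h$ at each amplitude. For every $Z$ and $\lambda$, there is a quadratic full-batch loss on two rank-one adapters satisfying (A1) and (A2), and there are $c,C>0$, such that the following hold for all large $a$ and all schedules in (A4).*

1. *For a fixed linear evaluation loss satisfying (A3), $\ \mathcal L_{a,T}-\Phi(S)\ge cS^2/a^2$ whenever $C\le S\le ca$.*
2. *For each fixed $c_0\in(0,c]$, there are $K>1$, $c'>0$ and a convex Lipschitz evaluation loss satisfying (A3), all independent of $a$, with this property. Search over $S\in[0,c_0a]$, with $T$ large enough for this range to be available. Every optimal choice at amplitude $a$ then has excess loss at least $c'$ at amplitude $Ka$.*

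In this example one adapter gives the other a gradient of size $a^{-2}$. Normalization turns that gradient into motion at constant speed, and the cross term in (1) grows like $S^2/a^2$.

## 5 Learning-Rate Transfer across Amplitudes and Horizons

The *excess loss* of a learning rate is its final loss minus the infimum over the search interval.

**Corollary 1** (Excess Loss after Transfer). *Suppose the source search has excess loss at most $\epsilon_{\rm search}$. Primes denote the target run.*

1. *In Theorem 1, fix $\omega\in[0,1]^T$ and search $\gamma_k=\zeta\omega_k$ over $\zeta\in[0,Z/T]$. Reusing $\zeta$ has excess loss at most $2C(a^{-2}+\epsilon+a'^{-2}+\epsilon')+\epsilon_{\rm search}$.*
2. *In Theorem 2, let the runs share the problem and the norm $N$. Let their search intervals be $S\in[0,S_1]$ and $S\in[0,S_2]$, where $S_*\le S_1\le S_2$. Let $\delta,\delta'$ bound their errors in Theorem 2 on these intervals. If the source selects the peak learning rate $\eta$, then*

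$$\eta'=\eta\Big(\frac a{a'}\Big)^{1+p}\frac{\sum_{k<T}\omega_k}{\sum_{k<T'}\omega'_k} \tag{10}$$

*has excess loss at most $2(\delta+\delta')+\epsilon_{\rm search}$. If $\Phi$ has a unique minimizer on $[0,\infty)$, the selected cumulative rate converges to it as $\delta,\epsilon_{\rm search}\to0$.*

Theorem 2 is informative for long runs and the fixed-horizon theorem for short ones. Together they cover all horizons at once.

**Corollary 2** (Uniform Convergence over Horizons). *In Theorem 2, let $\sigma=0$ and $\kappa=1$, let $\epsilon\to0$ as $a\to\infty$, and fix one schedule for each $T$. Suppose $\mathcal L_{a,T}\to\Phi_T$ uniformly on $[0,Z]$ for each fixed $T$. Then*

$$\sup_{T\le T_a}\ \sup_{\zeta\in[0,Z]}|\mathcal L_{a,T}-\Phi_T|\longrightarrow0$$

*for $T_a=o(a)$ in case (a), $T_a=o(a^2)$ in case (b), and $T_a=\infty$ in case (c).*

The fixed-$T$ hypothesis holds under the conditions of Anonymous (2026, Theorem 3). For Adam, it suffices that the first gradient has no zero active coordinate (Lemma B.1).

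## 6 Conclusion

Amplitude transfer for normalized optimizers does not require a fixed horizon. Sampling noise gives a horizon-independent constant for Adam on nonconvex losses. Under tangent-space convexity, transfer survives vanishing denominators up to the sharp scale $S\asymp a$. For LoRA-Muon on definite problems, it holds for runs of any length.

## A Related Work

**Learning-rate transfer.** The amplitude family, the exponent $1+p$ and the passage from uniform error to excess loss are taken from Anonymous (2026). Hayou (2026) proves transfer across width at a fixed horizon, Ghosh et al. (2025) develop a framework for its rates, and Chen et al. (2026) study changes of LoRA rank. Wen et al. (2026) and Sakai & Imaizumi (2026) let the horizon grow with width. Wen et al. also normalize the SGD learning rate by a power of the horizon.

**Lazy training.** Large amplitude is an instance of the lazy scaling of Chizat et al. (2019), with scale parameter $a^2$. They obtain time-uniform bounds for gradient flow under strong convexity and conditioning assumptions. For the square loss, Boix-Adserà & Littwin (2023) show that the worst-case validity time of gradient-flow linearization is proportional to the scale parameter. Neither result treats normalized updates.

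**Limits of Adam and Muon.** Cortés (2006) studies finite-time convergence of signed and normalized flows. Ma et al. (2022) connect small-step Adam to sign flow, and Mustafi et al. (2026) obtain a Muon differential inclusion as a subsequential limit. Dereich & Jentzen (2024) analyze stochastic Adam through an averaged vector field. The use of sampling noise to control inverse denominators in Theorem 1 is in the spirit of their work.

**Proof techniques.** Lemma 1(3) adapts Xie & Li (2024). The functional in Lemma B.3 comes from the uniqueness theory of rate-independent systems (Mielke & Theil, 2004). Invariance under changes of factorization is a known design principle for LoRA optimizers (Yen et al., 2025; Cesista et al., 2026).

## B Proofs

| Result | Proof | Dependencies |
|---|---|---|
| Lemma 1 | B.1 | – |
| Theorem 1 | B.2 | Lemmas 1, B.1 |
| Theorem 2 | B.3 | Lemmas 1, B.2–B.4 |
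| Theorem 3 | B.3 | Lemma B.2, proof of Theorem 2(a) |
| Corollaries 1, 2 | B.4 | Theorems 1, 2, Lemma B.4 |

Unnumbered constants may change between lines. They never depend on $a,T,\zeta,\omega,\epsilon,\sigma$.

### B.1 Proofs for Section 2

*Proof of Lemma 1.* The weight of $u_j$ in $\mathsf E_k^\beta u$ lies between $(1-\beta)\beta^{k-j}$ and $\beta^{k-j}$. Since $\beta_1\le\beta_2$, Jensen's inequality gives

$$|\mathsf E_k^{\beta_1}u|\le(\mathsf E_k^{\beta_1}u^2)^{1/2}\le D\|u\|_k.$$

This proves part 1. When $\beta_1=\beta_2$, the first inequality gives $|d_k|\le1$. Part 2 follows from the triangle inequality for $\|\cdot\|_k$ and the identity

$$d_k\|g'\|_k-\mathsf E_k^{\beta_1}g'=\mathsf E_k^{\beta_1}(g-g')-d_k\big(\|g\|_k-\|g'\|_k+\epsilon\big).$$

For part 3, let $q_k=g_k^2+\epsilon^2$ and $\mu=(\beta_2-\beta_1)/(1-\beta_2)$. Starting from $u_{-1}=v_{-1}=w_0=0$, define

$$u_k=\beta_1u_{k-1}+(1-\beta_1)q_k,\quad v_k=\beta_2v_{k-1}+(1-\beta_2)q_k,\quad w_{k+1}=\beta_1w_k+(1-\beta_1)v_k.$$

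Substituting $(1-\beta_1)q_k=(1+\mu)(v_k-\beta_2v_{k-1})$ shows by induction that $u_k=(1+\mu)v_k-\mu w_k$. For $k\ge1$, the inequality $w_{k+1}\ge w_k^{\beta_1}v_k^{1-\beta_1}$ then yields

$$d_k^2\le\frac{\mathsf E_k^{\beta_1}q}{\mathsf E_k^{\beta_2}q}\le\frac{u_k}{v_k}=1+\mu\Big(1-\frac{w_k}{v_k}\Big)\le1+\mu\log\frac{v_k}{w_k}\le1+\frac{\mu}{1-\beta_1}\log\frac{w_{k+1}}{w_k}.$$

Use $|d_k|\le(1+d_k^2)/2$. Set $P_k=\mu\log w_k/(2-2\beta_1)$ for $k\ge1$, and $P_0=P_1-D$. The bound on $P_k$ follows from $(1-\beta_1)(1-\beta_2)\epsilon^2\le w_k\le G^2+1$ for $k\ge1$. ∎

### B.2 Proofs for Section 3

The superscript $\infty$ denotes the linearized run. Let $\nu_k$ be the minimum of $\|g^\infty_{\cdot,i}\|_k$ over active $i$, and let $\ell_0$ be the minimum of $|g_{0,i}|$ over active $i$. Keeping only the first term of the average gives

$$\nu_k\ge\ell_0\sqrt{1-\beta_2}\,\beta_2^{k/2}. \tag{11}$$

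**Lemma B.1** (Accumulated Amplification). *Consider any sequence of losses with the smoothness bounds of Theorem 1. If $\ell_0>0$ and $S\le Z$, then*

$$|\mathcal L_{a,T}-\Phi_T|\le C(h+\epsilon)\exp\Big(C\sum_{k<T}\gamma_k/\nu_k\Big).$$

*Proof.* Both runs stay in the cube $\|\theta\|_\infty\le DZ$. Put $E_k=\max_{j\le k}|J(\theta_j-\theta_j^\infty)|$. By (1), $|g_j-g_j^\infty|\le C(E_k+h)$ for $j\le k$. Lemma 1(2) with $g'=g^\infty$ bounds each active coordinate of $d_k-d_k^\infty$ by $C(E_k+h+\epsilon)/\nu_k$. Since $J$ annihilates the other coordinates,

$$E_{k+1}+h+\epsilon\le(1+C\gamma_k/\nu_k)(E_k+h+\epsilon).$$

Iterate from $E_0=0$. Then use $|W_T-J\theta_T^\infty|\le E_T+Ch$ and the local Lipschitz bound on $\mathcal L_{\rm ev}$. ∎

*Proof of Theorem 1.* We bound $T^{-1}\sum_{k<T}\nu_k^{-1}$ uniformly over horizons and schedules.

*(1) A finite cover.* Let $\Lambda>0$ be a common Lipschitz constant of the $\varphi_k$. For each point $z$ of the cube, choose $\ell(z)>0$ such that $\Pr(|\varphi_{k,i}(z)|<2\ell(z))<\sqrt{\beta_2}$ for every active $i$. Finitely many open balls with centers $z$ and radii $\ell(z)/(2\Lambda)$ cover the cube. Over these centers, let $\ell>0$ be the smallest threshold, and let $q<\sqrt{\beta_2}$ bound the probabilities.

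*(2) Waiting times.* Extend the i.i.d. losses to negative indices. Let $\tau_k$ be the least $\tau\ge0$ with this property: for every center $z$ and active $i$, some $j\in[k-\tau,k]$ has $|\varphi_{j,i}(z)|\ge2\ell(z)$. The sequence $(\tau_k)$ is stationary and does not depend on the schedule. A union bound gives $\Pr(\tau_k\ge t)\le Cq^t$, so $\beta_2^{-\tau_k/2}$ is integrable. Birkhoff's ergodic theorem and the Borel–Cantelli lemma give, almost surely,

$$\sup_T\frac1T\sum_{k<T}\beta_2^{-\tau_k/2}<\infty,\qquad\frac1T\max_{k<T}\tau_k\to0. \tag{12}$$

*(3) Denominators.* Each step moves $\theta^\infty$ by at most $C/T$. By (12), there is a finite random $T_1$ such that, for $T\ge T_1$ and $k<T$, any $\tau_k$ consecutive steps move it by at most $\ell/(2\Lambda)$.

Let $T\ge T_1$ and suppose $\tau_k\le k$. Choose a ball of the cover containing $\theta_k^\infty$, with center $z$. Then $|\theta_j^\infty-z|\le\ell(z)/\Lambda$ for all $j\in[k-\tau_k,k]$. Each active coordinate therefore has $|g_{j,i}^\infty|\ge\ell$ at some such $j$, and

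$$\nu_k\ge\min(\ell,\ell_0)\sqrt{1-\beta_2}\,\beta_2^{\tau_k/2}.$$

If $\tau_k>k$, the same bound follows from (11). Thus (12) bounds the required average for $T\ge T_1$, and (11) bounds it for $T<T_1$. Lemma B.1 completes the proof. ∎

### B.3 Proofs for Section 4

We first analyze perturbed runs on $f$, and then show that LoRA produces such runs.

Since $M^\top$ is injective, $\mathcal N(v)=N(M^\top v)$ is a norm, and (7) reads $\dot x\in-\partial\mathcal N(\nabla f(x))$. For any norm, $F\in\partial\mathcal N(v)$ means that $\langle F,v\rangle=\mathcal N(v)$ and $\langle F,z\rangle\le\mathcal N(z)$ for all $z$.

Let $\psi=(f-f(x^*))^{1/2}$. Take $\Omega=\mathbb R^m$ if $f$ is strongly convex. Otherwise take $\Omega=\{\psi\le\psi(0)+1\}$, which is convex and compact. In both cases $f$ is strongly convex on $\Omega$, so

$$c|x-x^*|\le\psi(x)\le C|\nabla f(x)|\qquad(x\in\Omega). \tag{13}$$

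By (A1), $f\in C^3$ and $\nabla f$ is globally Lipschitz.

A differential inclusion on $\mathbb R^m$ whose right side is bounded and upper semicontinuous, with nonempty compact convex values, has a global Lipschitz solution from every initial point (Aubin & Cellina, 1984, Chapter 2). This applies to (7). Along any solution, $\frac d{dt}f=-\mathcal N(\nabla f)$. The solution therefore stays in $\Omega$, and $\frac d{dt}\psi\le-c$ while $\psi>0$. Hence all solutions equal $x^*$ from a common finite time $S_*$ onward.

By (A4), $\omega_{k+i}\ge\omega_k-i\lambda/T$, and this lower bound is nonpositive for $k+i\ge T$. Summing its positive part gives

$$S-t_k\ge\frac{\zeta T\omega_k^2}{2\lambda},\qquad\text{and hence}\qquad\zeta\le\frac{2\lambda S}T. \tag{14}$$

**Perturbed runs.** Let $x_0=0$ and $y_k=M^\top\nabla f(x_k)$. A sequence $(x_k,d_k)$, possibly stopped before $T$, is a *$\varrho$-perturbed run* if each step satisfies

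$$|x_{k+1}-x_k+\gamma_kMd_k|\le\varrho\gamma_k,$$

together with the condition for its optimizer:

- For Adam, $d_k$ is given by (3), with $\epsilon\le\varrho$ and inputs satisfying $|g_j-y_j|\le\varrho$.
- For LoRA-Muon, $d_k\in\partial N_k(m_k)$ for some norm $N_k$ and vector $m_k$ with $|N_k-N|\le\varrho N$ and $|m_k-\mathsf E_k^{\beta_1}y|\le\varrho$.

**Lemma B.2** (Descent and Annealing). *There are $\varrho_0\in(0,1]$ and $c_1,C_1,R>0$ such that every $\varrho$-perturbed run with $\varrho\le\varrho_0$ satisfies $|x_k|\le R$ and, with $e_k=\gamma_k+\zeta/T+\varrho$,*

$$\langle d_k,y_k\rangle\ge(1-\varrho)N(y_k)-Ce_k, \tag{15}$$

$$\psi(x_{k+1})\le\max\{\psi(x_k)-c_1\gamma_k,\ C_1e_k\}. \tag{16}$$

*If the run has $T$ steps and $S\ge\psi(0)/c_1$, then $|x_T-x^*|\le C(1/T+\varrho)$.*

*Proof.* *(1) Alignment.* The directions are bounded. For $j\le k$, it follows that

$$|y_j-y_k|\le C(t_k-t_j)\le C\big((k-j)\gamma_k+\lambda(k-j)^2\zeta/T\big).$$

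The averaging weights decay geometrically. Thus $(\mathsf E_k^\beta|y_\cdot-y_k|^2)^{1/2}\le Ce_k$ for each momentum parameter $\beta$.

For Adam, apply Lemma 1(2) with the constant sequence $g'_j=y_{k,i}$, and multiply by the sign of $y_{k,i}$. This gives $d_{k,i}y_{k,i}\ge|y_{k,i}|-Ce_k$. For LoRA-Muon, $|m_k-y_k|\le Ce_k$ and $\langle d_k,m_k\rangle=N_k(m_k)$. Both cases give (15).

*(2) Descent.* Write $\psi_k=\psi(x_k)$ and suppose $x_k\in\Omega$. Smoothness gives

$$\psi_{k+1}^2\le\psi_k^2-\gamma_k\langle d_k,y_k\rangle+\varrho\gamma_k|\nabla f(x_k)|+C\gamma_k^2.$$

For small $\varrho_0$, (13) and (15) turn this into

$$\psi_{k+1}^2\le\psi_k^2-4c_1\gamma_k\psi_k+C\gamma_ke_k.$$

If $2c_1\psi_k>Ce_k$, then $0\le\psi_{k+1}^2\le\psi_k^2-2c_1\gamma_k\psi_k$, which implies $\psi_{k+1}\le\psi_k-c_1\gamma_k$. Otherwise $\psi_{k+1}\le C_1e_k$, because $\gamma_k\le e_k$. This proves (16).

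The constants $c_1,C_1$ do not depend on $Z$. If $\Omega\ne\mathbb R^m$, require $C_1(2Z+\varrho_0)\le1$, which is the smallness condition in (A2). Induction then keeps the run in $\Omega$. In both cases $\psi_k\le\max\{\psi_0,C_1(2Z+\varrho_0)\}$, and (13) provides $R$.

*(3) The last iterate.* Iterating (16) gives

$$\psi_T\le\max\Big\{\psi_0-c_1S,\ \max_{k<T}\big[C_1e_k-c_1(S-t_{k+1})\big]\Big\}.$$

The first entry is nonpositive by hypothesis. By (14), each bracket is at most

$$C_1(\zeta/T+\varrho)+\zeta\Big[(C_1+c_1)\omega_k-\frac{c_1T\omega_k^2}{2\lambda}\Big]\le C(\zeta/T+\varrho),$$

where the last step maximizes a quadratic in $\omega_k$. Apply (13). ∎

From now on, enlarge $S_*$ so that $S_*\ge\psi(0)/c_1$.

**Lemma B.3** (Comparison with the Flow). *Let $S\le S_*$, and let $x(\cdot)$ be any solution of (7). Suppose $x_k,F_k\in\mathbb R^m$ are bounded by a fixed constant and that, for some $\varrho\in[0,1]$ and $e\ge0$:*

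1. *$x_0=0$ and $|x_{k+1}-x_k+\gamma_kF_k|\le\varrho\gamma_k$;*
2. *$\langle F_k,\nabla f(x_k)\rangle\ge\mathcal N(\nabla f(x_k))-e$;*
3. *$\sum_{k<T}\gamma_k\big(\langle F_k,z(t_k)\rangle-\mathcal N(z(t_k))\big)\le e$ for every $1$-Lipschitz curve $z$ with $|z|\le1$.*

*Then $|x_T-x(S)|\le C(\sqrt{e+1/T}+\varrho)$.*

*Proof.* By (14), $\gamma_k\le C/T$. Let $X(t)$ interpolate $X(t_k)=x_k$ linearly. Set

$$\Delta=X-x,\qquad v=\nabla f(x),\qquad\mathcal E=\langle\nabla f(X)-v,\Delta\rangle.$$

Both curves have bounded speed and lie in a fixed ball, so $\mathcal E\ge c|\Delta|^2$. On this ball, $\nabla^2f(X)\Delta$ and $\nabla^2f(x)\Delta$ both equal $\nabla f(X)-v+O(|\Delta|^2)$. Almost everywhere, therefore,

$$\dot{\mathcal E}\le2\langle\nabla f(X)-v,\dot\Delta\rangle+C|\Delta|^2.$$

On $(t_k,t_{k+1})$, write $v_k=\nabla f(x_k)$ and $\dot x=-F$, where $F\in\partial\mathcal N(v)$. Then $\nabla f(X)=v_k+O(1/T)$ and $\dot\Delta=F-F_k+O(\varrho)$. Condition 2, together with $\langle F,v_k\rangle\le\mathcal N(v_k)$ and $\langle F,v\rangle=\mathcal N(v)$, gives

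$$\langle v_k-v,F-F_k\rangle\le e+\langle F_k,v\rangle-\mathcal N(v).$$

The velocity error contributes at most $C\varrho|\Delta|\le C(\varrho^2+\mathcal E)$. Hence

$$\dot{\mathcal E}\le C_2\mathcal E+C(e+1/T+\varrho^2)+2\big(\langle F_k,v\rangle-\mathcal N(v)\big).$$

Multiply by $\exp(-C_2t)$ and integrate from $\mathcal E(0)=0$. The curve $\exp(-C_2t)v(t)$ is bounded and Lipschitz. The integral of the last term thus differs from its left Riemann sum by $O(1/T)$. Condition 3 and homogeneity bound that sum by $Ce$. We conclude that $\mathcal E(S)\le C(e+1/T+\varrho^2)$. ∎

The Euler scheme with $F_k\in\partial\mathcal N(\nabla f(x_k))$ satisfies these conditions with $e=\varrho=0$. Fixing $S$ and letting $T\to\infty$ shows that all solutions of (7) coincide.

**Lemma B.4** (Endpoint of a Perturbed Run). *Every $\varrho$-perturbed run of $T$ steps with $\varrho\le\varrho_0$ satisfies*

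$$|x_T-x(S)|\le\begin{cases}C\sqrt{\kappa/T+\varrho},&S\le S_*,\\ C(1/T+\varrho),&S\ge S_*.\end{cases}$$

*Proof.* The second case is Lemma B.2. For the first, apply Lemma B.3 with $F_k=Md_k$ and $e=C(\kappa/T+\varrho)$. Condition 2 follows from (14) and (15). For LoRA-Muon, condition 3 follows from $\langle d_k,\cdot\rangle\le N_k\le(1+\varrho)N$.

For Adam, the inputs are bounded because $|x_k|\le R$. By Lemma 1(3), the sum in condition 3 is at most

$$\sum_i\sum_{k<T}\gamma_k\big|(M^\top z(t_k))_i\big|\,(P_{k+1,i}-P_{k,i}).$$

The coefficients $\gamma_k|(M^\top z(t_k))_i|$ have maximum and total variation at most $C\zeta(1+\lambda+S)\le C/T$. Summation by parts bounds the expression by $C\kappa/T$. ∎

*Proof of Theorem 2(a).* Set $x_k=M\theta_k$, so that $x_{k+1}=x_k-\gamma_kMd_k$. For Adam, $|\theta_k|\le CS$. For LoRA-Muon, $d_k$ is bounded while $h|\theta_k|$ is small. Since $hS\le h+b$ is small, induction gives $|\theta_k|\le CS$ in this case too. Its factors keep rank $r$, and $|N_k-N|\le ChS\,N$.

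We have $y_k=J^\top\nabla\mathcal L(J\theta_k)$ and $|\nabla\mathcal L_k(W_k)|\le C(1+S)$. Thus

$$|g_k-y_k|\le h\big|DQ(\theta_k)^\top\nabla\mathcal L_k(W_k)\big|+C\big|\nabla\mathcal L_k(W_k)-\nabla\mathcal L(J\theta_k)\big|\le C\big(\sigma+h(1+S)^2\big).$$

The run is therefore $\varrho$-perturbed with $\varrho=C(\sigma+\epsilon+h+b)$, and $\varrho\le\varrho_0$ for small $c$. By (A3),

$$|\mathcal L_{a,T}-\Phi(S)|\le C|x_T-x(S)|+ChS^2.$$

Lemma B.4 gives (8), since $b\le Ch$ when $S\le S_*$. ∎

*Proof of Theorem 2(b) and (c).* Since $\ker M=\ker J$, we may identify $\mathbb R^m$ with $\mathcal T=\operatorname{im}J$ and take $M=J$. This leaves $\Phi$ unchanged. If $\Pi$ is the orthogonal projection onto $\mathcal T$, then $\nabla f=\Pi\nabla\mathcal L$ on $\mathcal T$.

*(1) The normal component.* Use block coordinates given by the singular vectors of the initial product $sa^2\bar B\bar A$, and let $\Sigma$ be its diagonal block. Then $\mathcal T=\{W_{22}=0\}$. The current product has rank at most $r$, so $W_{22}=W_{21}(\Sigma+W_{11})^{-1}W_{12}$ whenever the inverse exists (Anonymous, 2026, Proposition 1). For each fixed $R'$ and large $a$, it follows that

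$$|W_k|\le R'\quad\Longrightarrow\quad|W_k-\Pi W_k|\le ChR'^2. \tag{17}$$

*(2) The induction.* Put $x_k=\Pi W_k$ and $\varrho=C_3(\sigma+\epsilon+h+b)$. We show that $|W_k|\le R+1$ for all $k$ and that $(x_k)$, with suitable directions, is a $\varrho$-perturbed run. The constant $C_3$ will depend on $R$. The radius $R$ of Lemma B.2 does not depend on $C_3$, and we choose $c$ last so that $\varrho\le\varrho_0$.

Assume that $|W_j|\le R+1$ for $j\le k$ and that the first $k$ steps form such a run. By (17),

$$\nabla\mathcal L_j(W_j)=\nabla\mathcal L(x_j)+O(\sigma+h)\qquad(j\le k), \tag{18}$$

and these gradients are bounded. The exact product step is

$$W_{k+1}-W_k=-\gamma_kJ_kd_k+h\gamma_k^2Q(d_k). \tag{19}$$

Parts (3) and (4) show that this step is $\varrho$-perturbed and has norm at most $CZ$. Lemma B.2 then gives $|x_{k+1}|\le R$. Applying (17) with $R'=R+1+CZ$ gives $|W_{k+1}|\le R+1$ and closes the induction.

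*(3) Adam.* Here $|\theta_j|\le CS$, so $J_j=J+O(b)$. By (18), $|g_j-y_j|\le C(\sigma+h+b)$. By (19), $W_{k+1}-W_k=-\gamma_kJd_k+O(\gamma_k(h+b))$. These are the required bounds.

*(4) LoRA-Muon.* For $j\le k$, we have $\tilde B_j\tilde A_j=\bar B\bar A+O(h)$. The $r$th singular value $\sigma_r$ of this product is thus bounded below, and (4) is defined.

For a fixed invertible $\Gamma$ in each layer, set $(B_j',A_j')=(\tilde B_j\Gamma,\Gamma^{-1}\tilde A_j)$. This is a LoRA-Muon run with the same products. Indeed, its momenta are $(m_B\Gamma^{-\top},\Gamma^\top m_A)$. The matrix $O=C_B^{-1}\Gamma C_B'$ is orthogonal, and $C_B'=\Gamma^{-1}C_BO=O^\top C_B\Gamma^{-\top}$. Substitution in (4) gives $d_A'=\Gamma^{-1}d_A$. The same argument gives $d_B'=d_B\Gamma$.

Choose $\Gamma=\tilde A_k\bar A^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $B'_k=\bar B+O(h)$ has rank $r$, so $\Gamma$ is invertible. Also $A'_k=(B'_k)^\dagger\tilde B_k\tilde A_k=\bar A+O(h)$.

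We must control the earlier factors under this same $\Gamma$. From (4),

$$\|d'_{B,j}\|_2\le\frac1{2\sigma_r(A'_j)}\le\frac{\|B'_j\|_2}{2\sigma_r(B_j'A_j')}\le C\|B_j'\|_2.$$

Thus $\|B'_{j+1}-B'_j\|_2\le Ch\|B_j'\|_2$, which implies $\|B'_j\|_2\le(1-Ch)^{-1}\|B'_{j+1}\|_2$. The same holds for $A'$. Summing backward from $k$ gives

$$|B_j'-\bar B|+|A_j'-\bar A|\le Ch(1+k-j)\exp\big(Ch(k-j)\big).$$

Take $h$ small enough that $\beta_1\exp(Ch)\le(1+\beta_1)/2$. With (18), we obtain

$$|m_k'-\mathsf E_k^{\beta_1}y|\le C\sigma+Ch\sum_{i\ge0}(1+i)\big(\beta_1\exp(Ch)\big)^i\le C(\sigma+h).$$

In the primed factors, $|N_k'-N|\le ChN$, $J_k'=J+O(h)$, and $d'_k$ is bounded. Equation (19) also holds in these factors. Hence step $k$ is $\varrho$-perturbed with the choices $(d_k',m_k',N_k')$, and has norm at most $CZ$. The definition permits a separate choice at every step, so $\Gamma$ may depend on $k$.

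*(5) Consequences.* For $S\ge S_*$, Lemma B.4 and (17) give $|W_T-x(S)|\le C(1/T+\varrho)$. This proves (8) and (9) in that range. For $S\le S_*$, case (a) proves (8) after decreasing $c$.

*(6) The rate $a^{-2}$ for $S\le S_*$.* It remains to prove (9) in this range, where $\theta_k$ is bounded. Lemma B.3 is linear in the velocity error, so we move the whole amplitude perturbation into the velocity.

By Gram–Schmidt, choose orthogonal matrices $U,V$ in each layer, depending smoothly on $h\theta$ near zero and equal to the identity at zero, such that $U$ maps $\operatorname{col}\bar B$ onto $\operatorname{col}\tilde B$ and $V$ maps $\operatorname{row}\bar A$ onto $\operatorname{row}\tilde A$. Define the isometry $\mathcal R(h\theta)G=U^\top GV$, and put $\mathcal R_k=\mathcal R(h\theta_k)$. It maps $\operatorname{im}J_k$ onto $\mathcal T$. If $\Pi_{B,k}$ and $\Pi_{A,k}$ project onto the current column and row spaces, then (5) gives the exact identity

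$$N_k(J_k^\top G)=\frac s2\sum_{\rm layers}\big(\|G\Pi_{A,k}\|_*+\|\Pi_{B,k}G\|_*\big)=\mathcal N(\Pi\mathcal R_kG). \tag{20}$$

The map $\nabla f$ is injective and has a $C^2$ inverse on its open range. For bounded $\theta$ and small $|h|$, we can therefore define

$$\chi(\theta,h)=(\nabla f)^{-1}\Big(\Pi\,\mathcal R(h\theta)\,\nabla\mathcal L\big(J\theta+hQ(\theta)\big)\Big)-J\theta.$$

This function is $C^2$ and vanishes if $h=0$ or $\theta=0$. Hence $\chi$ and $D_\theta\chi$ are $O(h)$.

Apply Lemma B.3 to $\hat x_k=J\theta_k+\chi(\theta_k,h)$ and $F_k=\mathcal R_kJ_kd_k\in\mathcal T$. Since $F_k=Jd_k+O(h)$, condition 1 holds with $\varrho=Ch$. For $z\in\mathcal T$, (20) gives

$$\langle F_k,z\rangle=\langle d_k,J_k^\top\mathcal R_k^{-1}z\rangle\le\mathcal N(z),$$

so condition 3 holds with no error. Each step moves $\theta$ by $O(1/T)$, and hence $m_k=J_k^\top\nabla\mathcal L(W_k)+O(\sigma+1/T)$. Using $\nabla f(\hat x_k)=\Pi\mathcal R_k\nabla\mathcal L(W_k)$ with (5) and (20), we get

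$$\langle F_k,\nabla f(\hat x_k)\rangle=\langle d_k,J_k^\top\nabla\mathcal L(W_k)\rangle\ge\mathcal N(\nabla f(\hat x_k))-C(\sigma+1/T).$$

This is condition 2. Since $W_T=\hat x_T+O(h)$, Lemma B.3 proves (9). ∎

*Proof of Theorem 3.* *(1) The problem.* Take two $2\times2$ layers with $r=s=1$ and $\bar B=\bar A^\top=(1,0)^\top$. For their displacements $W'$ and $W''$, let

$$\mathcal L=\tfrac12(W'_{12}-R_0)^2+\tfrac12(W'_{21}-R_0)^2-W'_{22}(W''_{12}+W''_{21}).$$

Both $(2,2)$ entries vanish on $\operatorname{im}J$. Thus (A2) holds with $M\theta=(\theta'_{A,2},\theta'_{B,2})$ and $f(x)=\frac12|x-(R_0,R_0)|^2$. The constants $c_1,C_1$ in (16) are unaffected by translating $f$, so we may set $R_0=2C_1(2Z+1)$. For $S\le ca$, with $c$ small and $a$ large, the proof of Theorem 2(a) shows that $|\theta_k|\le CS$ and that the run is $\varrho_0$-perturbed.

*(2) The first layer.* The loss and both optimizers respect simultaneous transposition of the layers, so $\theta_B=\theta_A^\top$ in each layer. Write $x_k=(\xi_k,\xi_k)$. By (16),

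$$|\xi_k-R_0|\le\max\{R_0-c_1t_k,\ R_0/2\}.$$

Hence $q_k:=W'_{22,k}=h\xi_k^2$ always lies in $[0,4R_0^2h]$, and is at least $R_0^2h/4$ once $t_k\ge R_0/c_1$.

*(3) The second layer.* Write $\theta''_{B,k}=(w_k,u_k)^\top$. Its gradient is

$$g''_{B,k}=-q_k\,(hu_k,\ 1+hw_k)^\top,\qquad h|u_k|,\ h|w_k|\le\tfrac12.$$

The second coordinate is nonpositive, so $u_k$ never decreases. Suppose $t_k\ge R_0/c_1$. For Adam, the second coordinate of $-m''_{B,k}$ is at least $(1-\beta_1)R_0^2h/8$, while its denominator is at most $Ch$. For LoRA-Muon, $d''_{B,k}=m''_{B,k}/(2|m''_{B,k}||\tilde A''_k|)$. The second coordinate of this nonzero momentum dominates the first in absolute value, and $|\tilde A''_k|\le2$.

In both cases $u_{k+1}-u_k\ge c\gamma_k$. These steps have total rate at least $S-R_0/c_1-Z$. Consequently, for some $c_4,C_4>0$,

$$0\le u_T\le C_4S,\qquad\text{and}\qquad u_T\ge c_4S\ \text{ if }S\ge C. \tag{21}$$

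*(4) Evaluation.* We have $W''_{22,T}=(u_T/a)^2$. The choice $\mathcal L_{\rm ev}=W''_{22}$ has $\Phi=0$ and proves part 1.

For part 2, put $\mu=C_4/c_4\ge1$, $K=2\mu^2$ and $z=c_4c_0/K$. Let

$$\mathcal L_{\rm ev}=\operatorname{dist}\big(W''_{22},[z^2,\mu^2z^2]\big).$$

At either amplitude $\hat a\in\{a,Ka\}$, the choice $S=\hat az/c_4\le c_0a$ has zero loss by (21). Any optimum at amplitude $a$ therefore has $u_T\le\mu za$, and hence $S\le\mu za/c_4$ for large $a$. At amplitude $Ka$, the same $S$ gives $u_T/(Ka)\le\mu^2z/K=z/2$. Its excess loss is at least $3z^2/4$. ∎

### B.4 Proofs for Section 5

*Proof of Corollary 1.* In both parts, the source and target curves $\ell,\ell'$ lie within errors $\delta,\delta'$ of a common curve $\bar\Phi$. This curve has the same infimum on both search intervals. In part 2 this holds because $\Phi$ is constant after $S_*$, and (10) is exactly the condition that both runs use the same $S$. At the selected point,

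$$\ell'\le\bar\Phi+\delta'\le\inf\bar\Phi+2\delta+\delta'+\epsilon_{\rm search}\le\inf\ell'+2(\delta+\delta')+\epsilon_{\rm search}.$$

For the last claim, $\Phi$ is continuous and eventually constant. If its minimizer is unique, it is bounded away from its minimum outside any neighborhood of that point. The bound $\Phi(S)\le\min\Phi+2\delta+\epsilon_{\rm search}$ then forces convergence. ∎

*Proof of Corollary 2.* The linearized run is $0$-perturbed, so Lemma B.4 gives $|\Phi_T-\Phi(S)|\le CT^{-1/2}$. Since $S\le ZT$, we have $b\to0$ uniformly for $T\le T_a$. Fix $T_1$. Theorem 2 bounds $|\mathcal L_{a,T}-\Phi_T|$ by $CT_1^{-1/2}+o(1)$ for $T_1\le T\le T_a$. The finitely many horizons below $T_1$ contribute $o(1)$ by hypothesis. Let $a\to\infty$, and then $T_1\to\infty$. ∎

## C Limitations

The earlier fixed-horizon theorem also covers SGD and PoLoRA, which are not treated here. Theorem 2 trades its hypotheses on the update map for hypotheses on the loss, noise and schedule, so it does not contain that theorem. For Adam with $\beta_1<\beta_2$ and fixed $\epsilon_{\rm adam}$, (8) is informative only when $T\gg\log a$. Theorem 3 establishes sharpness of the term $S^2/a^2$; we do not claim that the square-root terms or the range in case (b) are optimal. All constants may depend on the dimension and conditioning of the problem.
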